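\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\top}{\mathsf{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\vmin}{v_{\min}}

\begin{document}

\title{An Elementary Proof of the Transient Stability Certificate for
Droop-Controlled Inverter Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smith, Jafarpour, and Bullo gave a certificate which guarantees that a
droop-controlled inverter network synchronizes in frequency while respecting
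its operating constraints. Their proof combines nonsmooth Lyapunov analysis
with a convergence theorem for time-varying consensus. We give a short,
self-contained proof that needs neither. As long as line angles stay within
their critical arc lengths, the distance from each nodal frequency to an
earlier extreme frequency, multiplied by a fixed exponential, is
non-decreasing. This one fact yields both invariance and synchronization,
with no positive lower bound on the coupling weights. The printed certificate
needs three corrections, which we justify: the initial state must lie in the
closure of the certifying set, a strict inequality must be made non-strict,
and the energy bound for lossless networks requires balanced nominal power
and a different constant.
\end{abstract}

\section{Introduction}

After a large disturbance, a power network should return to a common
frequency, and it should do so without overloading its lines or its sources.
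Direct methods of transient stability analysis try to guarantee such behavior
from the initial condition alone. For networks of droop-controlled inverters,
the underlying model is a system of Kuramoto-type oscillators \cite{SDB}.
Smith, Jafarpour, and Bullo \cite[Theorem~4]{SJB} showed that one comparison
suffices for this model: the largest initial frequency deviation should be
smaller than it is at any point through which the state could leave a given
phase-cohesive set. This \emph{set-theoretic certificate} is their central
theorem, and their other certificates are derived from it.

The proof in \cite{SJB} has two main stages. The first shows that the maximum
frequency deviation does not increase, using a sign lemma for Laplacian
matrices, a formula for the Dini derivative of a maximum, and a comparison
lemma. The second obtains synchronization from a theorem on time-varying
consensus \cite[Theorem~12.10]{Bullo}, an approach also taken in \cite{DB}.
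Theorems of this kind, such as Moreau's \cite{Moreau}, propagate information
through the graph, so they need a positive lower bound on sufficiently many
weights or on their time averages.

Two other routes to synchronization are available. Angeli and Sontag
\cite{AS} use limit sets and a max-type Lyapunov function to prove
convergence in translation-invariant systems, assuming strong monotonicity.
Delabays and Bullo \cite{DelB} prove semicontraction of the
Kuramoto--Sakaguchi model, on cohesive sets whose width depends on the
algebraic connectivity. Both routes also rely on the coupling to pull the
nodes together.

\paragraph*{Contributions}
Our first contribution is to replace both stages of the original proof by one
monotonicity lemma, whose proof uses only Picard iteration. We deduce
synchronization without propagating anything through the graph. If the spread
of the frequencies had a positive limit, the lemma would force one bus to
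outrun another for an arbitrarily long time, and bounded line angles forbid
this. The argument therefore covers vanishing weights at no extra cost.

Our second contribution is to correct the statement, which is false as printed
in three places. The invariance claim needs the initial state to lie in the
closure of the certifying set, and it needs a non-strict inequality. The energy
bound for lossless networks needs balanced nominal power and a different
constant. We prove all seven conclusions with these corrections.

Several ingredients come from earlier work. The Lyapunov function, the exit
argument, the power and ramping bounds, and the quadratic estimate of the
energy follow \cite{SJB}. The exponential shift in our lemma is a standard
device for cooperative systems; see \cite{HLS} for that theory and \cite{Mier}
for another short proof of positivity. Our key inequality \eqref{eq:key} is a
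continuous-time relative of the estimate used by Ishikawa \cite{Ish} and by
Goebel and Kirk \cite{GK} for averaged iterations of nonexpansive maps. The
proof invokes no result from these sources.

\paragraph*{Organization}
Section~\ref{sec:prelim} recalls the model and the desired properties.
Section~\ref{sec:main} proves the lemma and the certificate
(Theorem~\ref{thm:main}), and then recovers the computational certificates.
Section~\ref{sec:corr} compares Theorem~\ref{thm:main} with the printed
statement and gives the counterexamples.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Notation}

Inequalities and absolute values of vectors are entrywise. We write
$x_{\min}$, $x_{\max}$, and $x_{\rm sum}$ for the least entry, the greatest
entry, and the sum of the entries of $x$.

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ buses,
$m$ lines, neighborhoods $\mathcal N(i)$, and oriented incidence matrix $B$.
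For $\theta$ in the torus $\mathbb T^n$, the vector $B^\top\theta$ lists the
differences $\theta_i-\theta_j$ across the oriented lines, reduced to
$[-\pi,\pi)$. For $\gamma\in\real^m$, let
$\Delta(\gamma)=\{\theta:|B^\top\theta|<\gamma\}$.

\subsection{Model}

The dynamics studied in \cite{SJB} are
\begin{equation}\label{eq:model}
d_i\dot\theta_i=p_i-\sum_{j\in\mathcal N(i)}
a_{ij}\sin(\theta_i-\theta_j-\phi_{ij}),
\end{equation}
where $d_i>0$, $a_{ij}\ge0$, and $|\phi_{ij}|<\pi/2$. No symmetry is assumed,
and we put $D=\diag(d)$. The constants
$p_i=p_i^*+\omega^*d_i-\sum_j\tilde a_{ij}$ combine the nominal injections
$p_i^*$, the nominal frequency $\omega^*$, and fixed line losses
$\tilde a_{ij}$. The \emph{frequency deviations} and the power injections are
\begin{equation}\label{eq:power}
v_i=\dot\theta_i-\omega^*,\qquad p_{e,i}=p_i^*-d_iv_i .
\end{equation}
The \emph{critical arc length} of a line $e=\{i,j\}$ is
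\[
\gamma_e^*=\tfrac\pi2-\max\{|\phi_{ij}|,|\phi_{ji}|\}.
\]

A network is \emph{lossless} if $a_{ij}=a_{ji}$ and $\phi_{ij}=0$ on all lines.
In that case $L=B\diag(a_{ij})B^\top$ is its Laplacian, and $\lambda_2(L)$ is
the smallest non-zero eigenvalue of $L$. We call a lossless network
\emph{balanced} if $p_{\rm sum}=\omega^*d_{\rm sum}$. When all $\tilde a_{ij}$
vanish, this says that the nominal injections sum to zero.

\subsection{Problem Statement}

We seek conditions on the initial state that imply the following properties
from \cite{SJB}. Barred symbols are given non-negative tolerances.

\begin{definition}[Desired Properties]
For a trajectory of \eqref{eq:model}, consider:
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item \emph{Transient stability:} $\dot\theta(t)\to\omega_{\rm syn}\one$ for
some $\omega_{\rm syn}\in\real$.
\item \emph{Frequency:} $|v(t)|\le\bar\delta$ for all $t\ge0$.
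\item \emph{Angle:} $|B^\top\theta(t)|\le\bar\gamma$ for all $t\ge0$.
\item \emph{Power:} $|p_e(t)-p^*|\le\bar p_e$ for all $t\ge0$.
\item \emph{Ramping:} $|\dot p_e(t)|\le\bar r$ for all $t\ge0$.
\item \emph{Energy:} $\left|\int_0^\infty(p_e(t)-p^*)\,dt\right|\le\bar s$.
\end{enumerate}
\end{definition}

\section{Main Theoretical Results}\label{sec:main}

\subsection{Lyapunov Function}

The Lyapunov function of \cite{SJB} is the \emph{maximum frequency deviation}
$V=\|v\|_\infty$, which is a function of $\theta$ by \eqref{eq:model}. We track
its two halves, $\vmax$ and $\vmin$, separately. Differentiating
\eqref{eq:model} gives
\begin{equation}\label{eq:freq}
\dot v_i=\sum_{j\in\mathcal N(i)}w_{ij}(v_j-v_i),
\end{equation}
where $w_{ij}=d_i^{-1}a_{ij}\cos(\theta_i-\theta_j-\phi_{ij})$. If
$|B^\top\theta|\le\gamma^*$, then
\begin{equation}\label{eq:weights}
w_{ij}\ge0,\qquad
\sum_jw_{ij}\le c:=\max_k\,d_k^{-1}\sum_ja_{kj}.
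\end{equation}

\begin{lemma}[Weighted Gaps are Non-Decreasing]\label{lem:gap}
Suppose that $|B^\top\theta(t)|\le\gamma^*$ for $t\in[s,s+T]$. Then for every
bus $i$, the functions
\[
e^{ct}\bigl(\vmax(s)-v_i(t)\bigr)\quad\text{and}\quad
e^{ct}\bigl(v_i(t)-\vmin(s)\bigr)
\]
are non-negative and non-decreasing on $[s,s+T]$.
\end{lemma}

\begin{proof}
Let $z_i(t)$ denote either function, with the same choice at all buses. By
\eqref{eq:freq},
\[
\dot z_i=\Bigl(c-\sum_jw_{ij}\Bigr)z_i+\sum_jw_{ij}z_j .
\]
This is a linear system $\dot z=A(t)z$ with $z(s)\ge0$, and $A(t)$ is
continuous and entrywise non-negative by \eqref{eq:weights}. Its Picard
iterates, starting from the constant $z(s)$, are all non-negative. Hence
$z\ge0$, and so $\dot z=Az\ge0$.
\end{proof}

Non-negativity says that the intervals $[\vmin(t),\vmax(t)]$ are nested, so $V$
does not increase. Monotonicity says that a bus whose frequency ends close to
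an initial extreme was close to it all along.

\subsection{Set-Theoretic Certificate}

\begin{problem}[Min-Max Frequency Deviation]
Given $S\subseteq\mathbb T^n$, let $V^*(\partial S)$ be the infimum of $V$ over
the \emph{outward} points of $\partial S$, those at which the vector field
points out of $S$. The infimum of the empty set is $+\infty$.
\end{problem}

For a general set $S$, the term ``outward'' is not defined formally in
\cite{SJB}. The proof there takes it to include every point through which a
trajectory escapes. We use the same convention, and nothing else about the
term:
\begin{itemize}
\item[(O)] If $\theta(0)\in\cl(S)$ and
$\tau=\inf\{t>0:\theta(t)\notin S\}$ is finite, then the boundary point
$\theta(\tau)$ is outward.
\end{itemize}
Section~\ref{sec:comp} verifies (O) for the explicit definition that
\cite{SJB} uses in computations.

\begin{theorem}[Set-Theoretic Certificate]\label{thm:main}
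Let $\theta(t)$ be a trajectory of \eqref{eq:model}, and let
$\delta_0=V(\theta(0))$. Suppose that $\gamma\le\gamma^*$ and that
$S\subseteq\{\theta:|B^\top\theta|\le\gamma\}$ satisfies
\[
\theta(0)\in\cl(S)\qquad\text{and}\qquad\delta_0<V^*(\partial S).
\]
Then:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\theta(t)\in S$ for $t>0$, and $V(\theta(t))\le\delta_0$ for $t\ge0$.
\item \textup{(P1)} holds.
\item \textup{(P2)} holds at bus $i$ if $\delta_0\le\bar\delta_i$.
\item \textup{(P3)} holds on line $e$ if $\gamma_e\le\bar\gamma_e$.
\item \textup{(P4)} holds at bus $i$ if $d_i\delta_0\le\bar p_{e,i}$.
\item \textup{(P5)} holds at bus $i$ if
$2\delta_0\sum_{j\in\mathcal N(i)}a_{ij}\le\bar r_i$.
\item In a lossless balanced network, \textup{(P6)} holds at bus $i$ if
\begin{equation}\label{eq:energy}
\delta_0\le\frac{\lambda_2(L)\cos(\gamma_{\max})\,\bar s_i}{d_i\,d_{\max}}
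\Bigl(1+\frac12\log\frac{d_{\rm sum}}{d_i}\Bigr)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement (i).} Suppose that the exit time $\tau$ in (O) is finite. The
trajectory lies in $\cl(S)$ on $[0,\tau]$, so Lemma~\ref{lem:gap} gives
$V(\theta(\tau))\le\delta_0<V^*(\partial S)$. This contradicts (O). Thus
$\tau=\infty$, the lemma applies on every interval, and (i) follows.

\emph{Statement (ii).} The intervals $[\vmin(t),\vmax(t)]$ are nested, so their
length $R(t)$ decreases to a limit $R_\infty\ge0$. It suffices to show that
$R_\infty=0$.

Fix $s\ge0$ and $T>0$. Let $i$ be a fastest bus and $k$ a slowest bus at time
$s+T$. Add the first function of Lemma~\ref{lem:gap} at $i$ to the second at
$k$. The sum $e^{ct}(R(s)-v_i(t)+v_k(t))$ is largest at $t=s+T$, so
\[
R(s)\le v_i(t)-v_k(t)+e^{cT}\bigl(R(s)-R(s+T)\bigr)
\]
for all $t\in[s,s+T]$. Every line angle moves continuously within
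$[-\frac\pi2,\frac\pi2]$. Summing the changes in these angles along a path of
$G$ from $i$ to $k$ gives $\int_s^{s+T}(v_i-v_k)\,dt\le n\pi$. Averaging the
last display over $t$ therefore yields
\begin{equation}\label{eq:key}
R(s)\le\frac{n\pi}{T}+e^{cT}\bigl(R(s)-R(s+T)\bigr).
\end{equation}
Letting $s\to\infty$ gives $R_\infty\le n\pi/T$, and $T$ is arbitrary.

\emph{Statements (iii)--(vi).} By (i), we have $|v_i|\le\delta_0$ and
$|B^\top\theta|\le\gamma$ at all times. Then \eqref{eq:power} and
\eqref{eq:freq} give $|p_{e,i}-p_i^*|\le d_i\delta_0$ and
$|\dot p_{e,i}|=d_i|\dot v_i|\le2\delta_0\sum_ja_{ij}$.

\emph{Statement (vii).} Summing \eqref{eq:model} over the buses gives
$\one^\top Dv=p_{\rm sum}-\omega^*d_{\rm sum}=0$, so $v\to0$ by (ii). For any
$x\in\real^n$, equation \eqref{eq:freq} gives
\begin{equation}\label{eq:form}
x^\top D\dot v=-\!\!\sum_{\{i,j\}\in\mathcal E}\!\!
a_{ij}\cos(\theta_i-\theta_j)(x_i-x_j)(v_i-v_j).
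\end{equation}
If $x\in\ker L$, every term vanishes. Hence $x^\top Dv$ is constant, and it is
zero because $v\to0$. In particular, the orthogonal projection $h$ of $v$ onto
$\ker L$ satisfies $h^\top Dv=0$, so
\begin{align*}
v^\top Dv&\le(v-h)^\top D(v-h)\\
&\le d_{\max}\|v-h\|_2^2\le\frac{d_{\max}}{\lambda_2(L)}\,v^\top Lv .
\end{align*}
Put $\rho=\lambda_2(L)\cos(\gamma_{\max})/d_{\max}$. If $\rho=0$, then
\eqref{eq:energy} forces $\delta_0=0$ and $v\equiv0$, so assume $\rho>0$.
Taking $x=v$ in \eqref{eq:form} gives
\[
\tfrac{d}{dt}\,v^\top Dv\le-2\cos(\gamma_{\max})\,v^\top Lv
\le-2\rho\,v^\top Dv .
\]
Thus $d_iv_i(t)^2\le d_{\rm sum}\delta_0^2e^{-2\rho t}$. With
$\kappa=\sqrt{d_{\rm sum}/d_i}\ge1$, this bound and (i) yield
\begin{align*}
\int_0^\infty|p_{e,i}-p_i^*|\,dt
&\le d_i\delta_0\int_0^\infty\min\{1,\kappa e^{-\rho t}\}\,dt\\
&=d_i\delta_0(1+\log\kappa)/\rho ,
\end{align*}
which is at most $\bar s_i$ by \eqref{eq:energy}.
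\end{proof}

The proof of (ii) uses $G$ only to bound phase differences, and never asks for
a weight to be positive. Lines with $a_{ij}=0$ and the endpoint
$\gamma=\gamma^*$ therefore need no separate treatment.

\subsection{Computational Certificates}\label{sec:comp}

Let $0<\gamma\le\gamma^*$. By \eqref{eq:model}, both $V$ and the velocity of
$y=B^\top\theta$ are functions of $y$. For $S=\Delta(\gamma)$, the explicit
outward test of \cite[Problem~2]{SJB} is
\begin{equation}\label{eq:test}
|y_e|=\gamma_e\ \text{ and }\ \tfrac{d}{dt}|y_e|\ge0
\quad\text{for some line }e .
\end{equation}
This test satisfies (O). If it fails at $\theta(\tau)\in\partial S$, then every
$|y_e|$ that equals $\gamma_e$ has a negative derivative. The trajectory is then
outside $S$ just before $\tau$ and inside $S$ just after $\tau$. The former is
impossible if $\tau>0$, and the latter is impossible if $\tau=0$.

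Let the rows of $C$ be the signed incidence vectors of a cycle basis of $G$.
The integer vector $Cy/2\pi$ is the \emph{winding vector} of $\theta$, and
$\Omega_u$ is the set of states with winding vector $u$. Define
$\widehat V(\gamma)$ as the infimum of $V$ over all $y\in\real^m$ that satisfy
$|y|\le\gamma$ and \eqref{eq:test}. Define
$\widehat V(\gamma,u)\ge\widehat V(\gamma)$ by adding the constraint
$Cy=2\pi u$. We recover the corrected forms of Theorems~6 and~9(b) of
\cite{SJB}.

\begin{corollary}[Computational Certificates]\label{cor:comp}
Let $0<\gamma\le\gamma^*$. Suppose that $|B^\top\theta(0)|\le\gamma$ and
$\theta(0)\in\Omega_u$. If $\delta_0<\widehat V(\gamma,u)$, and in particular
if $\delta_0<\widehat V(\gamma)$, then statements \textup{(i)--(vii)} of
Theorem~\ref{thm:main} hold with $S=\Delta(\gamma)\cap\Omega_u$.
\end{corollary}

\begin{proof}
The winding vector is locally constant where $|y|<\pi\one$. Hence
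$\cl(S)\subseteq\Omega_u$, and $S$ coincides with $\Delta(\gamma)$ near each
point of $\cl(S)$. The test \eqref{eq:test} thus satisfies (O) for $S$, and
$V^*(\partial S)\ge\widehat V(\gamma,u)>\delta_0$. The state $\theta(0)$ fails
the test, since $\delta_0<\widehat V(\gamma,u)$. So $\theta(t)\in S$ for small
$t>0$, whence $\theta(0)\in\cl(S)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Comparison with the Printed Certificate}\label{sec:corr}

Theorem~\ref{thm:main} has the same model, the same range of $\gamma$, and the
same statements (ii)--(vi) as \cite[Theorem~4]{SJB}. We now account for the
differences.

\subsection{Invariance}

The printed theorem assumes
$\Delta(\gamma_0)\subseteq S\subseteq\Delta(\gamma)$, where
$\gamma_0=|B^\top\theta(0)|$. It concludes that $\theta(t)\in S$ and
$V(\theta(t))<\delta_0$ for all $t\ge0$. The strict inequality fails at $t=0$,
and it fails at all times on a synchronized trajectory.

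The inclusion $\Delta(\gamma_0)\subseteq S$ serves to place the initial state
in $S$, but $\theta(0)$ does not belong to the open set $\Delta(\gamma_0)$. We
have replaced this inclusion by $\theta(0)\in\cl(S)$. No valid case of (i) is
lost, since (i) implies this condition by continuity. The printed hypotheses
do not imply it, as the next example shows.

\begin{example}[Five-Bus Ring]
Take a consistently oriented ring of five buses with $a_{ij}=d_i=1$ and
$\phi_{ij}=\tilde a_{ij}=p_i^*=0$. The state $\theta_i(0)=2\pi i/5$ rotates
rigidly, with $\delta_0=0$ and $|y_{\rm sum}|=2\pi$. Let
$\gamma=\gamma_0=\frac{2\pi}{5}\one$ and $S=\Delta(\gamma_0)$. On $S$, the sum
$y_{\rm sum}$ is a multiple of $2\pi$ of modulus less than $2\pi$, so it
vanishes on $\cl(S)$. At a zero of $V$ in $\cl(S)$, all $\sin y_e$ are equal,
which forces $y=0$. Hence $V$ is positive on the compact set $\partial S$, and
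$\delta_0<V^*(\partial S)$. The printed hypotheses hold, yet the trajectory
never meets $\cl(S)$.
\end{example}

\subsection{Energy}

For every lossless network, \cite{SJB} claims (P6) at bus $i$ whenever
\begin{equation}\label{eq:printed}
\delta_0\le\frac{\lambda_2(L)\cos(\gamma_{\max})\,\bar s_i}{d_i/d_{\min}}
\Bigl(1+\frac12\log\frac{d_{\rm sum}}{d_{\min}}\Bigr)^{-1}.
\end{equation}
Balance is necessary for such a claim. Summing \eqref{eq:model} shows that
$\omega_{\rm syn}=p_{\rm sum}/d_{\rm sum}$, and the integrand in (P6) tends to
$d_i(\omega^*-\omega_{\rm syn})$. The integral therefore diverges in every
unbalanced lossless network that synchronizes.

The constant in \eqref{eq:printed} comes from the estimate
$\|v\|_2^2\ge d_{\min}v^\top Dv$, in which $d_{\min}$ should be $1/d_{\max}$.
If $d_{\min}d_{\max}\le1$, then \eqref{eq:printed} implies \eqref{eq:energy},
so Theorem~\ref{thm:main} contains the printed bound for balanced networks in
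that range. Outside that range, the printed bound can fail.

\begin{example}[Two-Bus Network]
Take one lossless line with $a_{12}=1$ and $\tilde a_{ij}=0$. Let $d_1=d_2=2$
and $p^*=(q,0)$, where $q\in\{0,1\}$. Then $y=\theta_1-\theta_2$ satisfies
$\dot y=q/2-\sin y$. Let $y(0)=\pi/6$, $\gamma=\pi/3$, and $S=\Delta(\gamma)$.
The vector field points strictly inward on $\partial S$, so
$V^*(\partial S)=+\infty$.

If $q=1$, then $y\equiv\pi/6$ and $p_{e,2}-p_2^*\equiv-1/2$. Thus (P6) fails for
every $\bar s_2$, although \eqref{eq:printed} holds for large $\bar s_2$.

If $q=0$, the network is balanced, with $\delta_0=1/4$ and $\lambda_2(L)=2$.
Condition \eqref{eq:printed} holds for
$\bar s_1=\frac14(1+\frac12\log2)<0.34$, but
\[
\int_0^\infty(p_{e,1}-p_1^*)\,dt=-\int_0^\infty\dot y\,dt=\frac\pi6>0.52 .
\]
\end{example}

\section{Conclusion}

We have proved the set-theoretic certificate of \cite{SJB}, with the
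corrections of Section~\ref{sec:corr}, from a single monotonicity property of
the nodal frequencies. Its sign gives invariance and the pointwise operating
constraints, and one integration gives synchronization. A spectral estimate is
needed only for the energy bound in lossless balanced networks, where a rate of
convergence matters.

\begin{thebibliography}{11}

\bibitem{AS}
D.~Angeli and E.~D. Sontag.
A global convergence result for strongly monotone systems with positive
translation invariance. arXiv:math/0602005, 2006.

\bibitem{Bullo}
F.~Bullo.
\emph{Lectures on Network Systems}. Kindle Direct Publishing, edition 1.4,
2020.

\bibitem{DelB}
R.~Delabays and F.~Bullo.
Semicontraction and synchronization of Kuramoto--Sakaguchi oscillator networks.
arXiv:2303.10127, 2023.

\bibitem{DB}
F.~D\"orfler and F.~Bullo.
Synchronization and transient stability in power networks and non-uniform
Kuramoto oscillators.
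\emph{SIAM Journal on Control and Optimization}, 50(3):1616--1642, 2012.

\bibitem{GK}
K.~Goebel and W.~A. Kirk.
Iteration processes for nonexpansive mappings.
\emph{Contemporary Mathematics}, 21:115--123, 1983.

\bibitem{Ish}
S.~Ishikawa.
Fixed points and iteration of a nonexpansive mapping in a Banach space.
\emph{Proceedings of the American Mathematical Society}, 59(1):65--71, 1976.

\bibitem{Mier}
J.~Mierczy\'nski.
A simple proof of monotonicity for linear cooperative systems of ODEs.
arXiv:1304.6562, 2013.

\bibitem{Moreau}
L.~Moreau.
Stability of continuous-time distributed consensus algorithms.
In \emph{IEEE Conference on Decision and Control}, pages 3998--4003, 2004.

\bibitem{SDB}
J.~W. Simpson-Porco, F.~D\"orfler, and F.~Bullo.
Synchronization and power sharing for droop-controlled inverters in islanded
microgrids. \emph{Automatica}, 49(9):2603--2611, 2013.

\bibitem{HLS}
H.~L. Smith.
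\emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.

\bibitem{SJB}
K.~D. Smith, S.~Jafarpour, and F.~Bullo.
Transient stability of droop-controlled inverter networks with operating
constraints. arXiv:1907.05532. Numbering and printed statements refer to the
revised arXiv text.

\end{thebibliography}

\end{document}
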